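# A Fourth-Root Limit on Full-Covariance Gaussian Adaptive Sampling for Strongly Concave Action-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling with continuous controls must maximize each sampled action-value function. Practical ϵ-Exploring Thompson Sampling (PETS) offers two maximizers. Gradient ascent comes with a regret bound under smoothness and the Polyak-Łojasiewicz (PL) inequality, while design by adaptive sampling (DBAS) has no guarantee. We study DBAS when its model is one full-covariance Gaussian, refitted by maximum likelihood without smoothing or a variance floor. This is the classical cross-entropy method. On every smooth, strongly concave function of $m$ variables with condition number $\kappa$, the expected total travel of its mean along any fixed direction is $\widetilde O((\kappa m)^{1/4})$ initial standard deviations. The bound holds over infinitely many iterations and for every population size, provided at most half the samples are kept. Large populations attain the order $m^{1/4}$ on a spherical quadratic. As a consequence, in high dimension, an agent that runs this optimizer with a polynomial population from state-independent feasible actions can have linear regret in a linear MDP, even when it is given $Q^*$. In the infinite-population limit, we extend the travel bound to mixture components of non-negligible weight under one warm-started EM step per iteration. In the same limit, a diagonal covariance solves our hard instance.

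## 1 Introduction

Thompson sampling (TS) draws an action-value function from a posterior and acts greedily for it. With continuous controls, the greedy step is itself an optimization problem. PETS (Anonymous, n.d.) solves it either by gradient ascent or by DBAS (Brookes & Listgarten, 2018), and reports gains with both. For gradient ascent it gives a regret bound of $\widetilde O(d^{3/2}H^{3/2}\sqrt T)$, building on Ishfaq et al. (2024). The new step in that argument is that smoothness and the PL inequality make the optimization error decay geometrically.

Can the guarantee be extended to the gradient-free half of the method? DBAS repeatedly samples from a model, keeps the best samples, called elites, and refits the model to them. A Gaussian model is known to stall on a long slope, where the optimum lies far outside the sampled region (González et al., 2002; Grahl et al., 2005). This suggests that DBAS should work once its initial samples are spread over the action set and its population is large.

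We show that this fails in high dimension. A Gaussian with standard deviation $\sigma$ in each of $m$ coordinates places its samples about $\sigma\sqrt m$ from its mean. With a full covariance, the mean advances at most about $\sigma m^{1/4}$ toward the optimum. This holds on **every** well-conditioned strongly concave objective, and neither more samples nor more iterations remove the limit.

### 1.1 Contributions

- We bound the directional travel of full-covariance Gaussian DBAS on all smooth, strongly concave objectives, for finite populations that keep at most half their samples (Theorem 3.1).
- We show that the exponent of $m$ is sharp. On a spherical quadratic, the infinite-population method converges up to a distance of order $\sigma m^{1/4}$ and fails beyond that order (Theorem 3.3).
- We derive linear regret in a two-feature linear MDP when DBAS starts from state-independent feasible actions and $m$ is large compared with $\kappa\log^4M$, where $M$ is the population size (Theorem 4.1).
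- In the infinite-population limit, we treat mixtures refitted by one warm-started EM step, and we separate full from diagonal covariances (Theorem 4.2 and Proposition 4.3).

The PETS experiments use a Gaussian mixture with an unspecified number of components, initialized from the policy. Our finite-population results concern one component. We do not analyze EM run to convergence with several components.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between lines.

**Reinforcement Learning.** An agent plays $K$ episodes of length $H$, and $T=KH$. Its regret is the total shortfall of its policies' values from the optimal value. In a linear MDP, rewards and transition laws are linear in a known feature $\phi(x,a)\in\mathbb R^d$. Actions lie in $\mathbb R^m$.

**Objectives.** At a fixed state, the optimizer faces a function $f=Q(x,\cdot)$.

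**Assumption 2.1.** The function $f:\mathbb R^m\to\mathbb R$ is $C^2$, with $\mu I\preceq-\nabla^2f\preceq LI$ for some $\mu>0$. Its maximizer is $a^*$ and its condition number is $\kappa=L/\mu$.

Such a function is $L$-smooth and satisfies the PL inequality $\frac12|\nabla f(a)|^2\ge\mu(f(a^*)-f(a))$. A failure under Assumption 2.1 is therefore a failure under the regularity conditions of PETS.

**Design by Adaptive Sampling.** With a Gaussian model, DBAS takes the following form. Singular covariances are allowed.

> **Algorithm 1** Gaussian DBAS
>
> **Input:** objective $f$, population $M$, elite count $k$, mean $\bar a_0$, covariance $\Sigma_0\ne0$.
>
> For $t=0,1,2,\dots$:
> 1. Draw $X_{t,1},\dots,X_{t,M}$ independently from $\mathcal N(\bar a_t,\Sigma_t)$.
> 2. Let $E_t$ index the $k$ samples with the largest values of $f$.
> 3. Set $\bar a_{t+1}=\frac1k\sum_{i\in E_t}X_{t,i}$ and $\Sigma_{t+1}=\frac1k\sum_{i\in E_t}(X_{t,i}-\bar a_{t+1})(X_{t,i}-\bar a_{t+1})^\top$.

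The *population limit* with elite fraction $\rho$ conditions the current model on the superlevel set of $f$ of probability $\rho$. It then refits using the exact conditional moments.

## 3 Method

Sections 3.1 and 3.2 outline the argument. The proofs are in the appendices.

### 3.1 Leveraging Ehrhard's Inequality

The elite region of a concave function is convex. Ehrhard's inequality implies that conditioning a Gaussian on a convex set cannot shift its mean without reducing its variance in the same direction. For a fixed elite fraction, a shift of size $b$ costs variance of order at least $b^2$. Refitting restores no variance on average. Thus $N$ iterations move the mean by $O(\sigma\sqrt N)$ along any fixed direction.

### 3.2 Bounding the Number of Useful Iterations

Let $\Gamma$ be the amount by which the average elite value exceeds the average sampled value. When $\Gamma$ is small, selection is sensitive to curvature, and each inverse variance grows by about $\mu/\Gamma$. When $\Gamma$ is large, the model's average value rises quickly.

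The second case cannot persist. Shrinking the covariance gains only $O(Lm\sigma^2)$ in value, and Section 3.1 limits the gain from moving the mean. After a short transient, $\Gamma$ averages $O(Lm\sigma^2/N)$ over $N$ iterations. The inverse variances then grow by about $N^2/(\kappa m\sigma^2)$. They double within $N\approx\sqrt{\kappa m}$ iterations, which allows travel of order $\sigma(\kappa m)^{1/4}$.

### 3.3 The Reach of Gaussian DBAS

**Theorem 3.1.** *Let $f$ satisfy Assumption 2.1, and run Algorithm 1 with $2\le k\le M/2$. Fix a unit vector $u$ and $\sigma>0$ with $\sigma^2\ge\max\{u^\top\Sigma_0u,\ \operatorname{tr}\Sigma_0/m\}$. Put*

$$\ell=1+\log\frac Mk,\qquad R=\frac{|a^*-\bar a_0|}{\sigma},\qquad N_\star=\sqrt{\kappa m}+\ell\log(\ell+R).$$

*Then*

$$\mathbb E\sum_{t=0}^\infty|u^\top(\bar a_{t+1}-\bar a_t)|\le C\sigma\sqrt{\ell N_\star},\tag{1}$$

$$\mathbb E\sup_{t\ge0,\ i\le M}|u^\top(X_{t,i}-\bar a_0)|\le C\sigma\sqrt{N_\star\log M}.\tag{2}$$

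Eq 1 depends on the population only through the elite fraction. Eq 2 covers every point ever sampled, so it applies under any stopping rule.

**Corollary 3.2.** *If also $\Sigma_0\preceq\sigma^2I$ and $R>0$, then*

$$\mathbb E\sup_{t,i}f(X_{t,i})-f(\bar a_0)\le\frac{C\sqrt{\kappa N_\star\log M}}{R}\,\big(f(a^*)-f(\bar a_0)\big).$$

Take $R=\sqrt m$, so that the optimum is as far away as a typical draw from $\mathcal N(\bar a_0,\sigma^2I)$. For bounded $\kappa$ and polynomial $M$, the best sample closes only an $O(m^{-1/4}\sqrt{\log m})$ fraction of the gap in expectation.

**Theorem 3.3.** *Fix $\rho\in(0,1/2]$. There are $c_\rho,C_\rho>0$ such that the following holds for all large $m$. Let $f(a)=-|a-a^*|^2/2$ and $\Sigma_0=\sigma^2I$, and consider the population limit.*

1. *If $R\le c_\rho m^{1/4}$, each iteration multiplies $|\bar a_t-a^*|^2+\operatorname{tr}\Sigma_t$ by at most $1-c_\rho/\sqrt m$.*
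2. *If $R\ge C_\rho m^{1/4}$, then $|\bar a_t-a^*|\ge\frac12|\bar a_0-a^*|$ for all $t$.*

*Moreover, the exponent $1/4$ of $m$ in Eq 1 cannot be lowered.*

## 4 Examples

We consider three questions. (1) What does the limited reach cost in regret? (2) Does a mixture remove the limit? (3) Is the absence of gradients to blame?

### 4.1 Comparison with Gradient Ascent

Let the states be $\{\pm m^{-1/2}\}^m$ and the actions be the unit ball. Initial and subsequent states are drawn independently and uniformly. The reward is

$$r(x,a)=1-\tfrac14|a-x|^2\in[0,1].$$

This is a linear MDP with $d=2$ and $\phi=(1,r)/\sqrt2$. Here $Q_h^*=r+H-h$ satisfies Assumption 2.1 with $\kappa=1$. One gradient step of size $1/L=2$ reaches its maximizer from any starting point.

**Theorem 4.1.** *In this MDP, consider an agent that does the following at every step.*

1. *It chooses, by any rule, an objective satisfying Assumption 2.1 with condition number at most $\kappa$ and with $\mathbb E|a^*|\le\exp(\sqrt m)$.*
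2. *It fits $(\bar a_0,\Sigma_0)$ to a finite set of feasible actions, not all equal, that is independent of the current state.*
3. *It runs Algorithm 1 with $2\le k\le M/2$ for any number of iterations, and plays the projection onto the ball of any point it has sampled.*

*If $m\ge C\kappa\log^4M$, its expected regret is at least $T/8$, for all $K$ and $H$.*

The objective may be $Q^*$ itself. It may also be a posterior sample $w_0+w_1x^\top a-|a|^2/4$ with a known control cost and $\mathbb E|w_1|\le\frac12\exp(\sqrt m)$. So smoothness and the PL inequality for the sampled functions cannot give this variant sublinear regret.

Condition 2 includes the random initialization offered by PETS. It excludes initialization from a state-dependent policy. Theorem 3.1 still applies in that case, and limits how far DBAS can correct the policy's mean.

### 4.2 Generality: Gaussian Mixtures

**Theorem 4.2.** *Let $f$ satisfy Assumption 2.1. Consider the population limit with $\rho\le1/2$ for a finite mixture of nonsingular Gaussians, where each refit is one EM iteration started from the current mixture. Let $\pi_t,\bar a_t,\Sigma_t$ be the weight, mean and covariance of one component. Suppose that $\pi_t\ge\pi_{\min}>0$ for $0\le t\le n$. Define $u,\sigma,R,N_\star$ as in Theorem 3.1, but with $\ell=1+\log(1/(\rho\pi_{\min}))$. Then*

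$$\sum_{t<n}|u^\top(\bar a_{t+1}-\bar a_t)|\le C\sigma\sqrt{\ell N_\star}.$$

Under this update, a component can reach the optimum only if it starts close to it or its weight first becomes very small.

### 4.3 Ablation: Diagonal Covariance

**Proposition 4.3.** *Fix $\rho\in(0,1/2]$. Let $f(a)=-|a-a^*|^2/2$, $\Sigma_0=\sigma^2I$ and $a^*-\bar a_0\in\{\pm\sigma\}^m$, so that $R=\sqrt m$. Consider the population limit in which off-diagonal covariances are set to zero after each refit. For all large $m$, each iteration multiplies $|\bar a_t-a^*|^2+\operatorname{tr}\Sigma_t$ by at most $1-c_\rho/\sqrt m$.*

This is the problem of maximizing $Q^*$ in Section 4.1 from $\mathcal N(0,I/m)$. Using only ranks, the diagonal model converges geometrically. The more expressive full-covariance model closes a vanishing fraction of the gap.

## 5 Related Work

**Thompson Sampling.** Ishfaq et al. (2024) analyze Langevin sampling in linear MDPs with exact maximization, and PETS substitutes gradient ascent. Guarantees for large action sets commonly assume a maximization oracle (Zhu et al., 2022; Gopalan, 2027). Our results concern a common practical replacement for that oracle.

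**Premature Convergence.** Algorithm 1 is the Gaussian cross-entropy method (Rubinstein, 1999), also called EMNA (Larrañaga & Lozano, 2002). The closest results are those of González et al. (2002) and Grahl et al. (2005). They show that infinite-population univariate Gaussian models travel a bounded distance on linear or monotone functions.

Hansen (2006) points out that refitting around the elite mean shrinks the variance along the gradient. We quantify that mechanism. Ollivier et al. (2017) study variance loss on linear functions for a family of updates, and Bosman et al. (2013) counter it by variance scaling and mean shifts. The recent ELOCK preprint (2026) studies locking in maximum-likelihood Gaussian methods and tests remedies from distant starts.

We know of no earlier travel bound covering all strongly concave objectives and finite populations, nor of the $m^{1/4}$ threshold. The expansions in Appendix C are in the style of progress-rate theory (Beyer, 2001). The mixture update in Theorem 4.2 is the population form of the one used for importance sampling by Kurtz & Song (2013).

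**Gaussian Inequalities.** Our tools are due to Prékopa (1973), Ehrhard (1983) and Hargé (2004). That convex conditioning reduces a Gaussian covariance goes back to Brascamp & Lieb (1976). Lemma A.1 is Ehrhard's inequality differentiated along translations. See Kolesnikov & Milman (2017) for infinitesimal forms of that inequality.

## 6 Conclusion

The regularity that justifies gradient ascent in PETS does not justify full-covariance Gaussian DBAS. On well-conditioned strongly concave objectives, its directional reach is at most $m^{1/4}$ initial standard deviations up to logarithms, and a quadratic attains this order.

We do not claim that the dependence on $\kappa$ is sharp. Variance floors and fully converged mixture fits are outside our analysis. We have not computed the constants, so the theorems make no numerical prediction for the PETS benchmarks.

## References

Anonymous. Practical ϵ-exploring Thompson sampling for reinforcement learning with continuous controls. Manuscript under double-blind review, n.d.

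H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.

P. Bosman, J. Grahl, and D. Thierens. Benchmarking parameter-free AMaLGaM on functions with and without noise. *Evolutionary Computation*, 21, 2013.

H. Brascamp and E. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

D. Brookes and J. Listgarten. Design by adaptive sampling. arXiv:1810.03714, 2018.

A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53, 1983.

ELOCK: Elite locking in maximum-likelihood Gaussian estimation-of-distribution algorithms. arXiv:2612.16647, 2026.

C. González, J. Lozano, and P. Larrañaga. Mathematical modelling of UMDAc algorithm with tournament selection. *International Journal of Approximate Reasoning*, 31, 2002.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2027.

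J. Grahl, S. Minner, and F. Rothlauf. Behaviour of UMDAc with truncation selection on monotonous functions. *IEEE Congress on Evolutionary Computation*, 2005.

N. Hansen. The CMA evolution strategy: A comparing review. In *Towards a New Evolutionary Computation*. Springer, 2006.

G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130, 2004.

H. Ishfaq, Q. Lan, P. Xu, A. R. Mahmood, D. Precup, A. Anandkumar, and K. Azizzadenesheli. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. *ICLR*, 2024.

A. Kolesnikov and E. Milman. Sharp Poincaré-type inequality for the Gaussian measure on the boundary of convex sets. In *Geometric Aspects of Functional Analysis*. Springer, 2017.

N. Kurtz and J. Song. Cross-entropy-based adaptive importance sampling using Gaussian mixture. *Structural Safety*, 42, 2013.

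P. Larrañaga and J. Lozano (eds.). *Estimation of Distribution Algorithms*. Kluwer, 2002.

Y. Ollivier, L. Arnold, A. Auger, and N. Hansen. Information-geometric optimization algorithms. *JMLR*, 18, 2017.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

R. Rubinstein. The cross-entropy method for combinatorial and continuous optimization. *Methodology and Computing in Applied Probability*, 1, 1999.

Y. Zhu, D. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. *ICML*, 2022.

## A Analysis of One Selection

Let $\gamma$ be the standard Gaussian measure and $Z\sim\gamma$. Let $\varphi,\Phi$ be the standard normal density and distribution function. We use three published results. In the first two, $A,B$ are nonempty convex sets and $s\in[0,1]$.

- **(G1)** (Prékopa, 1973.) $\gamma(sA+(1-s)B)\ge\gamma(A)^s\gamma(B)^{1-s}$.
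- **(G2)** (Ehrhard, 1983.) If $\gamma(A),\gamma(B)\in(0,1)$, then $\Phi^{-1}(\gamma(sA+(1-s)B))\ge s\Phi^{-1}(\gamma(A))+(1-s)\Phi^{-1}(\gamma(B))$.
- **(G3)** (Hargé, 2004.) Let $\tilde Z$ be $Z$ conditioned on a convex set of positive measure. Then $\mathbb Eg(\tilde Z-\mathbb E\tilde Z)\le\mathbb Eg(Z)$ for every convex $g$ for which both sides exist.

Fix $\bar a$ and $\Sigma\ne0$, and put $h(z)=f(\bar a+\Sigma^{1/2}z)$. The variable $h(Z)$ has no atoms, because $h$ is strictly concave along some direction. Fix a threshold $\theta$ such that the convex set $S=\{h\ge\theta\}$ has measure $p\in(0,1)$. Let $\tilde Z$ be $Z$ conditioned on $S$, and let $\tilde a,\tilde\Sigma$ be the mean and covariance of $\bar a+\Sigma^{1/2}\tilde Z$. Define

$$\lambda=1+\log(1/p),\qquad J=\mathbb Eh(Z),\qquad D=\mathbb E|h(Z)-J|,\qquad\Gamma=\mathbb Eh(\tilde Z)-J>0.$$

For a vector $u$ with $v=u^\top\Sigma u>0$, define

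$$\hat u=\Sigma^{1/2}u/\sqrt v,\qquad b=\mathbb E\,\hat u^\top\tilde Z,\qquad\delta=1-\operatorname{Var}(\hat u^\top\tilde Z).$$

Then $u^\top(\tilde a-\bar a)=b\sqrt v$ and $u^\top\tilde\Sigma u=(1-\delta)v$. We write $Z_\perp$ for the component of $Z$ orthogonal to $\hat u$.

**Lemma A.1** (Movement costs variance). *We have $b^2\le C\lambda\delta$. In particular, $\tilde\Sigma\preceq\Sigma$.*

*Proof.* Let

$$F(y)=\gamma(S-y\hat u)=p\,e^{-y^2/2}\,\mathbb Ee^{y\hat u^\top\tilde Z}.$$

Then $(\log F)'(0)=b$ and $(\log F)''(0)=-\delta$. By (G2), the smooth function $G=\Phi^{-1}\circ F$ is concave. Put $\tau=\Phi^{-1}(p)$ and $\varrho=\varphi(\tau)/\Phi(\tau)$. Differentiating $\log\Phi(G)$ gives $b=\varrho G'(0)$ and

$$\delta=\varrho(\varrho+\tau)G'(0)^2-\varrho G''(0)\ge b^2\,\frac{\varrho+\tau}{\varrho}.$$

For $\tau\ge0$ the last ratio is at least 1. For $\tau<0$, the standard Mills-ratio bounds give $\varrho\le1+|\tau|$ and $\varrho+\tau\ge c/(1+|\tau|)$. In that case also $\tau^2\le2\log(1/p)$, so the ratio is at least $c/\lambda$. ∎

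**Lemma A.2.** *If $p\le3/4$, then $D\le6\Gamma$.*

*Proof.* Let $\Lambda(s)$ be the integral of $h-J$ over the superlevel set of measure $s$. It is the integral of a decreasing quantile function, so it is concave. It vanishes at $0$ and $1$, and its maximum is $D/2$. Hence $\Lambda(3/4)\ge D/8$, and $\Gamma=\Lambda(p)/p\ge\frac43\Lambda(3/4)\ge D/6$. ∎

**Lemma A.3.** *Let $W:\mathbb R\to(-\infty,\infty]$ be convex. Suppose $\varphi e^{-W}$ is a probability density with mean $0$ and variance $1-\delta$. If $\delta$ is below an absolute constant, then $|W|\le C\delta$ on $[-2,2]$.*

*Proof.* We use the classical sign-crossing argument. The integral $\int\varphi\,(1-e^{-W})P$ equals $0$ for affine $P$, and equals $\delta$ for monic quadratic $P$. The set $\{W\le0\}$ is a nonempty interval. If it is unbounded, some nonzero affine $P$ makes the integrand nonnegative, which forces $W\equiv0$.

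Otherwise, let $P$ be the monic quadratic vanishing at the endpoints of the interval. The integrand is again nonnegative, so

$$\int\varphi\,|1-e^{-W}|\,|P|=\delta.$$

Every unit interval has a subset of length $1/2$ on which $|P|\ge1/64$. So for small $\delta$ there are points $y_1\in[-3,-2]$, $y_2\in[2,3]$ and $y_3\in[4,5]$ with $|W(y_i)|\le C\delta$. On $[-2,2]$, convexity places $W$ below the chord through $y_1,y_2$ and above the extension of the chord through $y_2,y_3$. ∎

**Lemma A.4** (Curvature costs variance). *If $|u|=1$ and $p\le3/4$, then*

$$\delta\ge c\min\Big\{\frac1\lambda,\frac{\mu v}\Gamma\Big\}\ge\frac{cv}{\lambda v+\Gamma/\mu}.$$

*Proof.* We may assume $\delta\le\delta_0/\lambda$ for a small absolute constant $\delta_0$. Lemma A.1 then gives $|b|\le C\sqrt{\delta_0}$.

*The slices.* Let $q(y)=\mathbb P(h(y\hat u+Z_\perp)\ge\theta)$, which is log-concave by (G1). The variable $\hat u^\top\tilde Z-b$ has density $\varphi e^{-W}$, where the convex function $W$ is defined by

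$$q(b+y)=p\exp\big(by+b^2/2-W(y)\big).$$

Apply Lemma A.3 and take $\delta_0$ small. For every $y\in[b-1,b+1]$ we obtain

$$0<q(y)\le\tfrac45,\qquad\sqrt{q(y-1)q(y+1)}\ge e^{-C\delta}q(y).\tag{3}$$

This interval has Gaussian measure at least $1/3$. By Fubini's theorem and Lemma A.2, it contains a point $y$ such that $Y=h(y\hat u+Z_\perp)$ satisfies $\mathbb E|Y-J|\le18\Gamma$. Fix this $y$, and put $\Psi(s)=-\log\mathbb P(Y\ge s)$. The function $\Psi$ is convex by (G1).

*An upper bound on the growth of $\Psi$.* Take points of $S$ in the slices at $y-1$ and $y+1$. The corresponding actions differ by $2\sqrt v$ along the unit vector $u$. By strong concavity, $h\ge\theta+\mu v/2$ at their midpoint, which lies in the slice at $y$. Thus (G1) and Eq 3 give

$$\Psi(\theta+\mu v/2)-\Psi(\theta)\le C\delta.\tag{4}$$

*A lower bound.* Let $\theta_0=J-180\Gamma$. Markov's inequality gives $\mathbb P(Y\ge\theta_0)\ge9/10$, whereas $\mathbb P(Y\ge\theta)\le4/5$. Hence $\theta_0<\theta$ and $\Psi(\theta)-\Psi(\theta_0)\ge\log(9/8)$. Also $\theta\le\mathbb Eh(\tilde Z)=J+\Gamma$, so $\theta-\theta_0\le181\Gamma$. By convexity, the left side of Eq 4 is at least $c\mu v/\Gamma$. ∎

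**Lemma A.5** (Refitting keeps the gain). *Let $\bar a',\Sigma'$ be fitted as in Algorithm 1 to $k$ independent copies of $\bar a+\Sigma^{1/2}\tilde Z$, or let them equal $\tilde a,\tilde\Sigma$. Let $J'$ be the mean of $f$ under $\mathcal N(\bar a',\Sigma')$. Then*

$$\mathbb EJ'\ge J+\Gamma-\tfrac32L\,(\operatorname{tr}\Sigma-\mathbb E\operatorname{tr}\Sigma').$$

*Proof.* Put $\psi(\omega)=\mathbb Ef(\tilde a+\omega\Sigma^{1/2}Z)$. Applying (G3) to the convex function $z\mapsto f(\tilde a+\Sigma^{1/2}z)+\frac L2z^\top\Sigma z$ gives

$$\psi(1)\ge J+\Gamma-\tfrac L2\operatorname{tr}(\Sigma-\tilde\Sigma).\tag{5}$$

For exact moments, $\tilde\Sigma\preceq\Sigma$ and Jensen's inequality give $J'\ge\psi(1)$, which proves the claim.

Now let $X_1,\dots,X_k$ be the independent copies. Let $\zeta_1,\dots,\zeta_k$ be independent standard normals with average $\bar\zeta$. A draw from $\mathcal N(\bar a',\Sigma')$ can be written as

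$$\sum_iw_iX_i,\qquad w_i=\frac1k+\frac{\zeta_i-\bar\zeta}{\sqrt k}.$$

Here $\sum_iw_i=1$, and $\omega^2:=\sum_iw_i^2$ has the law of $(1+\chi^2_{k-1})/k$. Taking $\omega\ge0$, we get $\mathbb E\omega\le1$ and $\mathbb E(\omega-1)^2\le\mathbb E(\omega^2-1)^2\le2/k$.

Condition on the weights and apply (G3) to each $X_i$ in turn. Since $f$ is concave, this yields $\mathbb EJ'\ge\mathbb E\psi(\omega)$. The function $\psi$ is even and concave, so $\psi'(1)\le0$. It also satisfies $\psi''\ge-L\operatorname{tr}\Sigma$. Taylor's formula at $1$ therefore gives

$$\mathbb EJ'\ge\psi(1)-L\operatorname{tr}\Sigma/k.$$

Finally, $\mathbb E\Sigma'=(1-1/k)\tilde\Sigma$. So $\operatorname{tr}\Sigma-\mathbb E\operatorname{tr}\Sigma'$ is at least both $\operatorname{tr}(\Sigma-\tilde\Sigma)$ and $\operatorname{tr}\Sigma/k$. Combine this with Eq 5. ∎

**Lemma A.6** (An affine upper bound). *There is a vector $g$ with $\sqrt{g^\top\Sigma g}\le CD$ such that*

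$$f(a)\le J+CD+\tfrac L2\operatorname{tr}\Sigma+g^\top(a-\bar a)\qquad\text{for all }a\in\bar a+\operatorname{range}\Sigma.$$

*Proof.* Let $\hat u$ be any unit vector, and put $\eta(y)=\mathbb Eh(y\hat u+Z_\perp)-J$. This function is concave, and $\int|\eta|\varphi\le D$. So $|\eta|\le CD$ at some point of $[-3,-2]$ and at some point of $[-1,0]$. Extending the chord through these points gives $\eta(y)\le CD(1+y)$ for $y\ge0$.

Smoothness gives $h(y\hat u)\le J+\eta(y)+\frac L2\operatorname{tr}\Sigma$. Hence, for all $z$,

$$h(z)\le J+\tfrac L2\operatorname{tr}\Sigma+CD(1+|z|).$$

The left side is concave and the right side is convex, so an affine function lies between them. Its slope $\hat g$ has norm at most $CD$, and its value at $0$ is at most $J+\frac L2\operatorname{tr}\Sigma+CD$. Take $g=(\Sigma^{1/2})^+\hat g$, where $+$ denotes the pseudoinverse. ∎

## B Reach and Regret Analysis

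**Lemma B.1.** *Let $A\ge1$ and $\ell\ge1+\log2$. Let $\Delta_t\ge0$, $s_t>0$ and $U_t>0$ be finite or infinite sequences with $U_0\le\sigma^2$ and $s_0\le Lm\sigma^2(1+R^2)$. Suppose that, for all $t$ and $N\ge1$ with indices in range,*

$$\sum_{j=t}^{t+N-1}\Delta_j\le A\sqrt{\ell NU_t},\tag{6}$$

$$\frac1{U_{t+1}}\ge\frac1{U_t}+\frac1{A(\ell U_t+s_t/\mu)},\tag{7}$$

$$\sum_{j=t}^{t+N-1}s_j\le A\sqrt{\ell N}\,s_t+ALmU_t.\tag{8}$$

*Then $\sum_t\Delta_t\le C_A\sigma\sqrt{\ell N_\star}$ and $\sum_tU_t\le C_A\sigma^2N_\star$, where $C_A$ depends only on $A$.*

*Proof.* By Eq 7, $U_t$ decreases. Put $B=Lm$ and $N=\lceil144A^2(\ell+\sqrt{\kappa m})\rceil$. Call $t$ *settled at level $y$* if $U_t\le y$ and $\sqrt{\ell N}\,s_t\le By$.

**From one settled time to the next.** Let $t$ be settled at level $y$. By Eq 8, the next $2N$ terms $s_j$ sum to at most $3ABy$. Eq 7 and the Cauchy-Schwarz inequality give

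$$\frac1{U_{t+N}}\ge\frac{N^2}{Ay\,(N\ell+3A\kappa m)}\ge\frac4y.$$

Some $t'\in[t+N,t+2N)$ has $s_{t'}\le3ABy/N$, and hence $\sqrt{\ell N}\,s_{t'}\le By/4$. So $t'$ is settled at level $y/4$.

**The first settled time.** Let $n_0=\lceil32A^2\ell\rceil$. For any $t$, Eq 8 over $2n_0$ terms yields $t'\in[t+n_0,t+2n_0)$ with

$$s_{t'}\le\frac{s_t}4+\frac{B\sigma^2}{32\ell}.$$

After $O(\log(\ell+R))$ repetitions we reach a time $t$ with $s_t\le B\sigma^2/\ell$. Eq 8 over $2N$ terms then gives $t_0\in[t+N,t+2N)$ with $\sqrt{\ell N}\,s_{t_0}\le3AB\sigma^2$. Thus $t_0\le C_AN_\star$, and $t_0$ is settled at level $3A\sigma^2$.

**Summation.** We obtain times $t_i$ settled at levels $3A\sigma^24^{-i}$, with $t_{i+1}-t_i\le2N\le C_AN_\star$. Apply Eq 6 on $[0,t_0)$ and on each $[t_i,t_{i+1})$, and sum the geometric series. This bounds $\sum_t\Delta_t$. Bounding $U_t$ on each interval by its initial value bounds $\sum_tU_t$. If the sequences end early, the last interval is shorter and the same bounds apply. ∎

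**Proof of Theorem 3.1.** If $u^\top\Sigma_0u=0$, nothing ever moves along $u$, so assume otherwise. Since $k\ge2$, we then have $u^\top\Sigma_tu>0$ almost surely. Each iterate has moments of all orders, so the expectations below are finite. Write $\mathbb E_t$ for expectation given the iterations before $t$.

Let $\theta_t$ be the $(k+1)$-st largest sampled value at iteration $t$. Given the past and $\theta_t$, the elites are independent draws from $\mathcal N(\bar a_t,\Sigma_t)$ conditioned on $\{f\ge\theta_t\}$. We use the notation of Appendix A with a subscript $t$.

The mass $p_t$ is independent of the past and has law $\mathrm{Beta}(k+1,M-k)$. So $\mathbb E[1/p_t]=M/k$ and $\mathbb Ep_t=(k+1)/(M+1)\le3/5$. Jensen's and Markov's inequalities give

$$\mathbb E\lambda_t\le\ell,\qquad\mathbb P(p_t\le3/4)\ge1/5.\tag{9}$$

We verify Lemma B.1, with an absolute constant $A$, for

$$\Delta_t=\mathbb E|u^\top(\bar a_{t+1}-\bar a_t)|,\qquad s_t=\mathbb E\Gamma_t,\qquad U_t=\max\{\mathbb E\,u^\top\Sigma_tu,\ \mathbb E\operatorname{tr}\Sigma_t/m\}.$$

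The initial conditions hold because $s_0\le f(a^*)-J_0\le\frac L2\sigma^2(R^2+m)$.

**Bounding the movement.** Fix any vector $g$, put $v_t=g^\top\Sigma_tg$, and let $b,\delta$ refer to the direction $g$. The bounds below are trivial when $v_t=0$. Otherwise,

$$v_t-\mathbb E_t[v_{t+1}\mid\theta_t]=v_t\Big(\delta+\frac{1-\delta}k\Big),\tag{10}$$

$$\mathbb E_t\big[(g^\top(\bar a_{t+1}-\bar a_t))^2\mid\theta_t\big]=v_t\Big(b^2+\frac{1-\delta}k\Big).$$

By Lemma A.1, the second quantity is at most $C\lambda_t$ times the first. The Cauchy-Schwarz inequality and Eq 9 give

$$\mathbb E_t|g^\top(\bar a_{t+1}-\bar a_t)|\le C\sqrt{\ell\,(v_t-\mathbb E_tv_{t+1})}.$$

Apply Cauchy-Schwarz over $N$ steps and telescope:

$$\mathbb E_t\sum_{j=t}^{t+N-1}|g^\top(\bar a_{j+1}-\bar a_j)|\le C\sqrt{\ell N\,g^\top\Sigma_tg}.\tag{11}$$

Here $g$ may depend on the iterations before $t$. Taking $g=u$ and then expectations proves Eq 6.

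**Bounding the variance.** Let $g$ be a fixed unit vector. Eq 10, Lemma A.4, Cauchy-Schwarz and Eq 9 give

$$\mathbb Ev_t-\mathbb Ev_{t+1}\ge c\,\mathbb E\frac{v_t^2\,\mathbf 1\{p_t\le3/4\}}{\lambda_tv_t+\Gamma_t/\mu}\ge\frac{c\,(\mathbb Ev_t)^2}{\ell\,\mathbb Ev_t+s_t/\mu}.$$

Average over an orthonormal basis and use Cauchy-Schwarz again. This shows that $\mathbb E\operatorname{tr}\Sigma_t/m$ satisfies the same inequality. The reciprocal of each of the two quantities defining $U_t$ therefore grows by at least $c/(\ell U_t+s_t/\mu)$. This proves Eq 7.

**Bounding the gains.** Summing Lemma A.5 gives

$$\mathbb E_t\sum_{j=t}^{t+N-1}\Gamma_j\le\mathbb E_tJ_{t+N}-J_t+\tfrac32L\operatorname{tr}\Sigma_t.$$

Concavity gives $J_{t+N}\le f(\bar a_{t+N})$, and $\bar a_{t+N}$ lies in $\bar a_t+\operatorname{range}\Sigma_t$. Apply Lemma A.6 at time $t$, and then Eq 11 to the vector it provides:

$$\mathbb E_tJ_{t+N}-J_t\le C\sqrt{\ell N}\,D_t+\tfrac L2\operatorname{tr}\Sigma_t.$$

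Lemma A.2 and Eq 9 give $D_t\le30\,\mathbb E_t\Gamma_t$. Taking expectations proves Eq 8.

Lemma B.1 now gives Eq 1. The expected maximum of $M$ squared standard normals is at most $C\log M$, so

$$\mathbb E\sup_{t,i}\big(u^\top(X_{t,i}-\bar a_t)\big)^2\le C\log M\sum_tU_t\le C\sigma^2N_\star\log M.$$

Together with Eq 1 and $\ell\le2\log M$, this gives Eq 2. ∎

**Proof of Corollary 3.2.** Let $g=\nabla f(\bar a_0)$ and $u=g/|g|$. Concavity gives $f(a)-f(\bar a_0)\le|g|\,u^\top(a-\bar a_0)$. The gap $f(a^*)-f(\bar a_0)$ is at least both $|g|^2/(2L)$ and $\mu\sigma^2R^2/2$. It is therefore at least their geometric mean, $|g|\sigma R/(2\sqrt\kappa)$. Apply Eq 2. ∎

**Proof of Theorem 4.1.** Fix a step, with state $x$ and played action $a$. Feasibility of the initial data gives $|\bar a_0|\le1$ and $\operatorname{tr}\Sigma_0\le1$. Put $\sigma^2=1/m+x^\top\Sigma_0x$. Since $\mathbb Exx^\top=I/m$ and $x$ is independent of the initial data,

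$$\mathbb E|x^\top\bar a_0|\le m^{-1/2},\qquad\mathbb E\sigma^2\le2/m.$$

Also $R\le\sqrt m\,(1+|a^*|)$ and $\ell\le2\log M\le m$. Jensen's inequality then gives $\mathbb EN_\star\le C\sqrt{\kappa m}\log M$.

Condition on $x$, $f$ and the initial data, and apply Eq 2 with $u=x$. Projection onto the ball cannot increase $|x^\top a|$. By Cauchy-Schwarz and the assumption on $m$,

$$\mathbb E|x^\top a|\le m^{-1/2}+C(\kappa/m)^{1/4}\log M\le\tfrac14.$$

An optimal policy earns 1 at every step. The agent's expected shortfall at this step is

$$\tfrac14\mathbb E|a-x|^2\ge\tfrac14\mathbb E(1-x^\top a)^2\ge\tfrac14\big(1-2\,\mathbb E|x^\top a|\big)\ge\tfrac18.$$

Sum over the $T$ steps. ∎

**Proof of Theorem 4.2.** Let $P$ be the current mixture density, $G$ the density of the chosen component, and $S$ the elite set. The elite density is $P\mathbf 1_S/\rho$, and the component's EM responsibility is $\pi_tG/P$. Their product is $\pi_tG\mathbf 1_S/\rho$. So the component takes the exact moments of $G$ conditioned on $S$, and

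$$\pi_{t+1}=\pi_tp_t/\rho,\qquad p_t=\int_SG.$$

For $t<n$ this gives $p_t\ge\rho\pi_{\min}$, and hence $\lambda_t\le\ell$.

Call step $t$ *selective* if $p_t\le3/4$. Any other step has $\lambda_t\le2$ and multiplies the weight by at least $3/2$, so at most $3\ell$ such steps occur in a row. Divide the steps into blocks, starting a new block at each selective step. The values $\lambda_t$ sum to at most $7\ell$ within each block, and also before the first block. By Lemma A.1 and Cauchy-Schwarz, the steps before the first block travel at most $C\sigma\sqrt\ell$ along $u$.

For block $i$, let $\Delta_i$ be its travel along $u$. Let $s_i$ and $U_i$ be the values of $\Gamma_t$ and $\max\{u^\top\Sigma_tu,\operatorname{tr}\Sigma_t/m\}$ at its first step. We check Lemma B.1 for these sequences.

- Lemma A.1 and Cauchy-Schwarz give Eq 11 over any $N$ consecutive blocks. This proves Eq 6.
- Lemma A.4 at the first step of a block gives Eq 7 as before, since later steps only decrease the covariance.
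- Lemma A.5 holds at every step, and every $\Gamma_t$ is positive. At the start of block $i$, Lemma A.2 gives $D_t\le6s_i$. So Lemma A.6 and Eq 11 give Eq 8 as before.
- For exact moments, Eq 5 gives $J_{t+1}\ge J_t-\frac L2\operatorname{tr}(\Sigma_t-\Sigma_{t+1})$. Hence $s_0\le f(a^*)-J_0+\frac L2\operatorname{tr}\Sigma_0\le Lm\sigma^2(1+R^2)$.

Lemma B.1 completes the proof. ∎

## C The Spherical Quadratic

In this appendix, constants may depend on $\rho$, and $o(1)$ refers to $m\to\infty$. Put

$$n=m-1,\qquad\varepsilon=(2n)^{-1/2},\qquad\iota=\varphi(\Phi^{-1}(\rho))/\rho.$$

Let $\xi$ be standard normal and independent of $Y=\varepsilon(\chi_n^2-n)$.

**Lemma C.1.** *Let $S=\{Y+\alpha\xi+\beta\xi^2\le\zeta\}$ have probability $\rho$. Uniformly over $0\le\alpha\le2$ and $0<\beta\le2\varepsilon$,*

$$\mathbb E[Y\mid S]=-\frac{\iota+o(1)}{\sqrt{1+\alpha^2}},\qquad\mathbb E[\xi\mid S]=-\frac{\alpha(\iota+o(1))}{\sqrt{1+\alpha^2}},$$

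$$\operatorname{Var}(\xi\mid S)=1-2\beta(\iota+o(1))+O(\alpha^2).$$

*Proof.* Let $F$ be the distribution function of $Y$. For $n\ge8$, the characteristic function of $Y$ has modulus $(1+2s^2/n)^{-n/4}\le(1+s^2/4)^{-2}$. Fourier inversion shows that $F'\to\varphi$ uniformly and that $F''$ is uniformly bounded.

The central limit theorem gives $\zeta=\sqrt{1+\alpha^2}\,\Phi^{-1}(\rho)+o(1)$. With uniform integrability, it also gives the first formula. Uniformity follows by passing to subsequences along which $\alpha$ converges.

Let $q(y)=F(\zeta-\alpha y-\beta y^2)$ and $\Xi=\zeta-\alpha\xi-\beta\xi^2$. Then $\mathbb EF'(\Xi)=\rho\iota/\sqrt{1+\alpha^2}+o(1)$. Gaussian integration by parts gives

$$\rho\,\mathbb E[\xi\mid S]=\mathbb Eq'(\xi)=-\alpha\,\mathbb EF'(\Xi)-2\beta\,\mathbb E[\xi F'(\Xi)].$$

The last expectation vanishes by symmetry if $\alpha$ is replaced by $0$ with $\zeta$ fixed. Since $F''$ is bounded, it is $O(\alpha)$. This proves the second formula. Likewise,

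$$\rho\,(\mathbb E[\xi^2\mid S]-1)=\mathbb Eq''(\xi)=-2\beta\,\mathbb EF'(\Xi)+O(\alpha^2+\beta^2).$$

Subtracting the squared mean, which is $O(\alpha^2)$, proves the third. ∎

**Proof of Theorem 3.3.** Choose coordinates in which $a^*=0$ and $\bar a_0$ lies on the nonnegative first axis. By symmetry, each iterate has mean $(y,0,\dots,0)$ and covariance $\operatorname{diag}(v,wI_n)$. Its elite set has the form in Lemma C.1, with

$$\alpha=2\varepsilon y\sqrt v/w,\qquad\beta=\varepsilon v/w.$$

Put $\nu=v/w$, $z=\varepsilon y^2/w$ and $\eta=2\varepsilon\iota$. Consider the region $3/4\le\nu\le5/4$, $z\le z_0$, where $z_0\le1$. There $\alpha^2=4\varepsilon z\nu=o(1)$. The updates are

$$y'=y+\sqrt v\,\mathbb E[\xi\mid S],\qquad w'=w\,(1+2\varepsilon\,\mathbb E[Y\mid S]),\qquad v'=v\operatorname{Var}(\xi\mid S).$$

Lemma C.1 turns these into

$$y'=y\big(1-\eta(\nu+o(1))\big),\quad w'=w\big(1-\eta(1+o(1))\big),\quad v'=v\big(1-\eta(\nu+o(1)+O(z_0))\big).$$

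Consequently,

$$\log(\nu'/\nu)=\eta\big(1-\nu+o(1)+O(z_0)\big),\qquad z'=z\big(1-\eta(2\nu-1+o(1))\big).$$

Choose $z_0$ small and then $m$ large, so that each total error term is at most $1/16$ in absolute value. Then $z$ does not increase. The ratio $\nu$ increases when $\nu\le7/8$, decreases when $\nu\ge9/8$, and changes by $o(1)$ per step. So the region is invariant. Within it, each of $y,v,w$ is multiplied by a positive factor at most $1-\eta/2$. The initial state lies in the region when $R\le\sqrt{z_0}\,m^{1/4}$. This proves part 1.

For part 2, apply Theorem 4.2 with one component, $\pi_{\min}=1$, and $u$ along the first axis. The travel is $O\big(\sigma(m^{1/4}+\sqrt{\log(2+R)})\big)$. This is at most $\sigma R/2$ when $R\ge C_\rho m^{1/4}$.

For the last claim, take $R=c_\rho m^{1/4}$. Fix $t$ such that the population-limit mean has covered three quarters of the distance to $a^*$. Let $M\to\infty$ with $k=\lfloor\rho M\rfloor$. Each elite mass tends to $\rho$ in probability. The conditional moments are continuous in the mean, the nonsingular covariance and the mass, and the conditional fourth moments are locally bounded. By Chebyshev's inequality and induction, the first $t$ iterates converge in probability to their population limits. So for large $M$, the left side of Eq 1 is at least $\frac12c_\rho\sigma m^{1/4}$. ∎

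**Proof of Proposition 4.3.** The problem is invariant under the signed coordinate permutations about $a^*$ that fix $\bar a_0$. So the mean stays on the line through $\bar a_0$ and $a^*$, and the diagonal fit has the form $wI$. Here $w$ is the trace of the elite covariance divided by $m$.

Let $y$ be the distance from the mean to $a^*$. While $y^2/w\le m$, Lemma C.1 applies along this line with $\alpha=2\varepsilon y/\sqrt w\le2$ and $\beta=\varepsilon$. Put $\eta'=2\varepsilon\iota/\sqrt{1+\alpha^2}$, which is of order $m^{-1/2}$. Then

$$y'=y\big(1-\eta'(1+o(1))\big),$$

$$w'=\frac wm\Big(\operatorname{Var}(\xi\mid S)+n\big(1+2\varepsilon\,\mathbb E[Y\mid S]\big)\Big)=w\big(1-\eta'(1+o(1))\big).$$

The ratio $y^2/w$ starts at $m$ and decreases, so these formulas hold at every iteration. For large $m$, both $y^2$ and $w$ are multiplied by at most $1-c_\rho/\sqrt m$. ∎
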